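# Dictionary selection with generalized sparsity constraints: removing the replacement parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary selection asks for $k$ atoms that give good sparse representations of many data points at once. For $p$-replacement sparse constraints and utilities with restricted condition number $\kappa$, Fujii and Soma proved the approximation ratio $\kappa^{-2}(1-e^{-\kappa k/p})$. Under the same assumptions, we give a deterministic algorithm with ratio $\Omega(1/\kappa)$, regardless of $p$. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For individual matroids, block sparsity and average sparsity, we obtain the leading constant $1-1/e$.

## 1 Introduction

A sparse representation of a signal is only as good as the dictionary it is drawn from. In *dictionary selection*, introduced by Krause and Cevher [2], the dictionary is chosen from a finite set $V$ of $n$ candidate atoms. Prior knowledge often ties the representations of different signals together. For instance, they may share a budget of nonzero coefficients [3].

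Fujii and Soma [1] formalized this as follows. Each data point $t\in[T]$ has a utility $u_t:\mathbb R^V\to\mathbb R$ with $u_t(0)\ge0$, such as $u_t(w)=\|y_t\|^2-\|y_t-Aw\|^2$. The tuple of supports $Z=(Z_1,\dots,Z_T)$ must belong to a down-closed family $\mathcal I$, and its value is
$$f(Z)=\sum_{t=1}^T\ \max_{\operatorname{supp}(w)\subseteq Z_t}u_t(w).$$
The task is to maximize $h(X)=\max\{f(Z):Z\in\mathcal I,\ Z_t\subseteq X\ \forall t\}$ over dictionaries $X\subseteq V$ with $|X|\le k$.

Their main theorem [1, Theorem 4.2] concerns *$p$-replacement sparse* families. With $\kappa=M_{s,2}/m_{2s}$ (see Section 2), it states that $k'$ steps of Replacement OMP achieve the ratio
$$\kappa^{-2}\bigl(1-e^{-\kappa k'/p}\bigr).\tag{1}$$
For $k'=k$, this is at most $\min\{1/\kappa^2,\ k/(p\kappa)\}$. It is quadratic in $1/\kappa$, and it vanishes as $p/k$ grows.

### 1.1 Our contribution

We remove both losses. For $p\ge2$, define
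$$\kappa_p=\kappa+\frac{\kappa-1}{3\kappa-2}+\frac{\kappa-1}{p-1}.$$
Then $\kappa\le\kappa_p\le2\kappa$, and $\kappa_p\le\kappa+1/3$ for sufficiently large $p$. The table lists the ratios for dictionaries of size $k$.

| Method | Constraint | Ratio |
|---|---|---|
| Replacement OMP [1] | $p$-replacement sparse | $\kappa^{-2}(1-e^{-\kappa k/p})$ |
| **Ridge Merge** (Theorem 4.1) | $p$-replacement sparse, **any $p$** | $0.316/\kappa_k$ |
| Ridge Replacement (Theorem 4.2) | $p$-replacement sparse | $(1-e^{-k/p})/\kappa_p$ |
| Ridge Replacement with a penalty (Theorem 4.3) | average sparsity | $(1-1/e-o_k(1))/\kappa_k$ |
| Hardness (Theorem 5.1) | individual matroids | $(1-1/e)/\kappa+\varepsilon$ |

**Independence of $p$.** Our main result is Theorem 4.1. It rests on a structural fact: in every replacement sparse family, the optimum of a nonnegative linear objective is submodular in the dictionary. The theorem covers, among others, every matroid on the pairs (data point, atom). A new algorithm is necessary, since Replacement OMP can have ratio $O(1/\sqrt k)$ on such a matroid even with orthonormal atoms.

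**Sharper constants.** Ridge Replacement makes as many oracle calls as Replacement OMP, and its guarantee is never below (1). For $p=k$, it matches the hardness bound up to the factor $\kappa_k/\kappa$. For average sparsity, where [1] has $p=3k-1$, we asymptotically recover the guarantee for $p=k$.

**Limitations.** For unrestricted $p$, a factor of about two remains between our ratio and the hardness bound when $k$ is large. Ridge Merge makes polynomially many oracle calls, but more than Replacement OMP. The hardness result concerns general utilities, not the $\ell^2$-utility.

### 1.2 Related work

The closest work is [1], which builds on Replacement Greedy [5]. We know of no later improvement of (1) for general replacement sparse families. For individual sparsity, modular approximation achieves $(1-1/e)m_1m_s/(M_1M_s)$ [2, 4, 1]. This is incomparable with our bounds, because $M_s$ can exceed $M_{s,2}$ by a factor of order $s$. Recent work on two-stage submodular maximization [6] constrains each support separately.

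For one data point under a matroid constraint, Fujii [7] obtained $\kappa^{-2}$ by local search. The guarantees in [8, 9] are stated in terms of submodularity ratios. For a submodularity ratio $\gamma\to0$, the general bound of [9] has order $\gamma^2\log(1/\gamma)$.

We borrow several ideas. Axiotis and Sviridenko [10] used $\ell^2$-regularization to reduce a sparsity blow-up from $\kappa^2$ to $\kappa$. An objective that changes with the iteration appears in distorted greedy [11]. Our structural argument follows the links between polytope edges, matroids, substitutes and submodularity in [12, 13, 14]. The rounding adapts pipage and swap rounding [15, 16], with coefficients rescaled as in Maurey's sampling argument. The size penalty is a standard pessimistic estimator. The hardness proof combines the coverage gap of [18, 19] with a hidden solution in the style of [20].

**Organization.** Section 2 fixes notation, and Section 3 studies the constraints. Section 4 presents the algorithms, and Section 5 states the hardness result. Proofs are in the appendices.

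## 2 Preliminaries

**Notation.** We identify a tuple of supports with a subset of $E=[T]\times V$. A *row* is a set $\{t\}\times V$. The *column* of an atom $a$ is $E_a=[T]\times\{a\}$, and $E_Y=\bigcup_{a\in Y}E_a$. A set *uses* $a$ if it meets $E_a$.

For $w\in\mathbb R^E$ and $W\subseteq E$, the vector $w_W$ agrees with $w$ on $W$ and is zero elsewhere, and $w(W)=\sum_{e\in W}w_e$. We write $\mathbf 1_W$ for the indicator vector and $\circ$ for the entrywise product.

Let $s=\max_{Z\in\mathcal I}\max_t|Z_t|\ge1$. A vector is *sparse* if each row has at most $s$ nonzero entries. Throughout, $k\ge2$. We fix an optimal solution $Z^*\in\mathcal I$ among those using at most $k$ atoms, and put $\mathrm{OPT}=f(Z^*)$.

### 2.1 Restricted concavity and smoothness

Let $\Omega_{s,r}$ consist of the pairs $(w,w')$ of vectors in $\mathbb R^V$ with $\|w\|_0,\|w'\|_0\le s$ and $\|w-w'\|_0\le r$. As in [1], each $u_t$ is continuously differentiable, and
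$$u_t(w')-u_t(w)-\langle\nabla u_t(w),w'-w\rangle$$
is at most $-\frac{m_{2s}}2\|w'-w\|^2$ on $\Omega_{2s,2s}$ and at least $-\frac{M_{s,2}}2\|w'-w\|^2$ on $\Omega_{s,2}$, where $m_{2s}>0$. These assumptions stand throughout the paper.

Subtracting the nonnegative constants $u_t(0)$ and scaling, we may assume $u_t(0)=0$, $m_{2s}=1$ and $M_{s,2}=\kappa$. For $w=(w_1,\dots,w_T)\in\mathbb R^E$, put
$$\psi(w)=\sum_tu_t(w_t)+\tfrac12\|w\|^2,\qquad D=\kappa-1\ge0.$$
For sparse $w,w'$, we have
$$\psi(w')\le\psi(w)+\langle\nabla\psi(w),w'-w\rangle.\tag{2}$$
If they also differ in at most two entries of each row, then
$$\psi(w')\ge\psi(w)+\langle\nabla\psi(w),w'-w\rangle-\tfrac D2\|w'-w\|^2.\tag{3}$$
For $\lambda\ge1$ and $Z\in\mathcal I$, define the ridge-regularized value
$$\Phi_\lambda(Z)=\max_{\operatorname{supp}(w)\subseteq Z}\ \psi(w)-\tfrac\lambda2\|w\|^2.$$
Note that $0\le\Phi_\lambda\le\Phi_1=f$.

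## 3 Dictionary selection with generalized sparsity constraints

A set $W\in\mathcal I$ is a *feasible replacement* of $Z\in\mathcal I$ if the added set $W\setminus Z$ lies in one column and the removed set $Z\setminus W$ has at most one element in each row. Let $\mathcal F(Z)$ be the set of feasible replacements. It contains $Z$.

**Definition 3.1** ([1]). A pair $(Z,Z')$ of members of $\mathcal I$ is *$p$-replaceable* if there are $p$ members of $\mathcal F(Z)$, not necessarily distinct, that together

1. add each element of $Z'\setminus Z$ at least once,
2. remove each element of $Z\setminus Z'$ at most once, and
3. remove no element of $Z\cap Z'$.

The family is *$p$-replacement sparse* if every pair is $p$-replaceable. It is *replacement sparse* if this holds for some $p$.

Condition 3 is implicit in [1], where the proof of (1) uses it to bound the total removal cost.

**Example 3.2.** Every matroid on $E$ is replacement sparse (Lemma B.2). This includes *individual matroids*, where each $Z_t$ must be independent in a matroid $\mathcal I_t$. It also includes *average sparsity*, where $|Z_t|\le s_t$ and $|Z|\le s'$.

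*Block sparsity* bounds the number of atoms used within each of several disjoint blocks of rows. It is $n$-replacement sparse: use one replacement per atom, and in each block pair entering atoms with distinct leaving atoms or vacant places.

For pairs using at most $k$ atoms each, [1] gives $p=k$ for individual matroids and block sparsity, and $p=3k-1$ for average sparsity.

For the earlier algorithms, the dependence on $p$ is not an artifact of the analysis.

**Proposition 3.3.** For every square $k\ge9$, there is an instance with orthonormal atoms, the $\ell^2$-utility and a partition matroid on $E$ on which Replacement Greedy and Replacement OMP return supports of value at most $3\,\mathrm{OPT}/\sqrt k$.

The following proposition, in which $p$ does not appear, lets us avoid this loss.

**Proposition 3.4.** Let $\mathcal I$ be replacement sparse, $Z\in\mathcal I$ and $c\in\mathbb R_{\ge0}^E$. Then
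$$h_c(Y)=\max\{c(W):W\in\mathcal I,\ W\subseteq Z\cup E_Y\}$$
is a monotone submodular function of $Y\subseteq V$.

## 4 Algorithms

Both algorithms add at most one atom per step while lowering a ridge penalty to zero. Steps are indexed backwards, so step $0$ is the last.

Given $\rho\in(0,1/2]$ and $q\in(0,1]$, put $\delta=\rho/(1-\rho)\le1$ and $\lambda_0=1$. For $j\ge0$, define
$$\Lambda_j=\lambda_j+D,\quad \eta_j=\lambda_j+\delta D,\quad \theta_j=\frac q{\Lambda_j},\quad \omega_j=\Lambda_j+2\delta D,\quad \lambda_{j+1}=\frac{1-\rho\theta_j}{1-\rho}\,\eta_j.\tag{4}$$
By induction, $\lambda_j\ge1$ and $\theta_j\le1$.

> **Algorithm 1** (Ridge Merge and Ridge Replacement)
>
> Set $Z=\varnothing$. For $j=k'-1,\dots,0$:
>
> 1. Let $z$ attain $\Phi_{\eta_j}(Z)$, and let $g=\nabla\psi(z)$.
> 2. Set $c_e=\frac{\omega_j}2z_e^2$ for $e\in Z$, and $c_e=\frac{\theta_j}2g_e^2$ for $e\notin Z$.
> 3. *Ridge Merge:* update $Z$ by Algorithm 2.
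>    *Ridge Replacement:* replace $Z$ by a maximizer of $c$ over $\mathcal F(Z)$.
>
> Return $Z$ and the atoms it uses.

### 4.1 Ridge Merge

By Proposition 3.4, some atom allows a move from $Z$ to a set $B$ that gains a $1/k$ fraction of $c(Z^*)-c(Z)$. This move may delete many elements from one row, and (3) does not control that. We therefore go to the midpoint of $Z$ and $B$ and round it through feasible replacements. Each of these changes at most two entries per row.

Given $\varepsilon>0$, the parameters are
$$L=\max\{2sT,\ k,\ \lceil1/\varepsilon\rceil\},\qquad \rho=1-e^{-1/k},\qquad q=\frac1{2+1/L}.$$

> **Algorithm 2** (Merge step $j$)
>
> 1. For each $a\in V$, start at $W=Z$ and repeat $\lceil2sT\ln(3k)\rceil$ times: replace $W$ by a maximizer of $c$ among the members of $\mathcal F(W)$ contained in $Z\cup E_a$. Let $B$ be the heaviest of the $n$ resulting sets.
> 2. Form $R_0$ by taking one element of $Z\setminus B$ from each row that has one. Put
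> $$w=z-z_{R_0}+\theta_jg_{B\setminus Z},\qquad v=w+w_{Z\triangle B},$$
> $$G(\xi)=\psi(\xi\circ v)+\tfrac D2\|\xi\circ v\|^2-\tfrac{\Lambda_j}2\sum_e\xi_ev_e^2.$$
> 3. Set $W=Z$. For $\ell=1,\dots,L$, let $\mu_\ell=\frac12+\frac\ell{2L}$, and replace $W$ by a set $W'\in\mathcal F(W)$ with $W\cap B\subseteq W'\subseteq W\cup B$ that maximizes
> $$\langle\nabla G(\mu_\ell\mathbf 1_W+(1-\mu_\ell)\mathbf 1_B),\ \mathbf 1_{W'}\rangle.$$
> 4. Set $Z=W$.

**Theorem 4.1.** Suppose that $\mathcal I$ is $p$-replacement sparse for some $p$. After $k'$ steps, Ridge Merge returns $Z\in\mathcal I$ that uses at most $k'$ atoms and satisfies
$$f(Z)\ge\Bigl(\frac12-\varepsilon\Bigr)\frac{1-e^{-k'/k}}{\kappa_k}\,\mathrm{OPT}.$$

### 4.2 Ridge Replacement

When $p$ is close to $k$, a single replacement per step gives a better constant. Here $\rho=1/p$ and $q=1$.

**Theorem 4.2.** Let $p\ge2$. Suppose that $(Z,Z^*)$ is $p$-replaceable for every $Z\in\mathcal I$ using at most $k'$ atoms. After $k'$ steps, Ridge Replacement returns $Z\in\mathcal I$ that uses at most $k'$ atoms and satisfies
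$$f(Z)\ge\max\Bigl\{\frac{1-(1-1/p)^{k'}}{\kappa_p},\ \frac{1-e^{-\kappa k'/p}}{\kappa^2}\Bigr\}\,\mathrm{OPT}.$$

A global budget costs asymptotically nothing if the selection rule also penalizes $|Z|$.

**Theorem 4.3.** Let $\mathcal I=\{Z:Z_t\in\mathcal I_t\ \forall t,\ |Z|\le s'\}$, where each $\mathcal I_t$ is a matroid. A deterministic polynomial-time algorithm returns $Z\in\mathcal I$ that uses at most $k$ atoms and satisfies
$$f(Z)\ge\Bigl(1-O\Bigl(\frac{\log k}k\Bigr)\Bigr)\frac{1-1/e}{\kappa_k}\,\mathrm{OPT}.$$
The implied constant is absolute.

### 4.3 Complexity

We count the three operations used by Replacement OMP: concave maximization on a fixed support, gradient evaluation, and linear maximization over $\mathcal F(W)$. A step of Ridge Replacement performs each of them once.

A step of Ridge Merge performs one concave maximization, $L+1$ gradient evaluations, and $O(nsT\log k+L)$ linear maximizations with real weights. The containment conditions are enforced by weights of large absolute value. For a matroid on $E$, the proof of Theorem 4.1 needs only replacements that add at most one element and remove at most one, so an independence oracle suffices.

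Besides an upper bound on $M_{s,2}$, which Replacement OMP also needs, our algorithms take a lower bound on $m_{2s}$. The guarantees hold for any valid pair of bounds.

## 5 Hardness

**Theorem 5.1.** Fix rational $\kappa\ge1$ and $\tau,\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with value and gradient oracles for the utilities returns, on every instance, a dictionary $X$ with $|X|\le\tau k$ and
$$\mathbb E\,h(X)\ge\Bigl(\frac{1-e^{-\tau}}\kappa+\varepsilon\Bigr)\mathrm{OPT}.$$
This holds even for explicit individual partition matroids and utilities that are $1$-strongly concave and $\kappa$-smooth on all of $\mathbb R^V$.

Under this complexity assumption, Theorems 4.1 and 5.1 show that the best ratio for replacement sparse families is $\Theta(1/\kappa)$.

## A Miscellaneous fact

For the schedule (4), put $r_j=(1-\rho)^j$ and $P_j=\prod_{i<j}(1-\rho\theta_i)$.

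**Lemma A.1.** For every $k'\ge1$,
$$1-P_{k'}\ge\frac{q(1-r_{k'})}{\kappa+\frac D{3D+1}+\delta D}.$$
If $q=1$, then also $1-P_{k'}\ge\kappa^{-2}(1-e^{-\kappa\rho k'})$.

*Proof.* Let $H_j=\Lambda_jr_j/P_j$. Then $H_0=\kappa$ and
$$P_j-P_{j+1}=q(r_j-r_{j+1})/H_j.\tag{5}$$
By (4), $\lambda_{j+1}r_{j+1}/P_{j+1}=\eta_jr_j/P_j$. Using $\delta-\rho=\delta\rho$ and (5), we obtain
$$H_{j+1}-H_j=D\Bigl(\frac{(\delta-1)r_j}{P_j}+\frac{r_{j+1}}{P_{j+1}}\Bigr)=(r_j-r_{j+1})\frac D{P_j}\Bigl(\delta+\frac{qr_{j+1}}{H_jP_{j+1}}\Bigr).$$
Hence $H_j\ge\kappa$, and (5) gives $P_j\ge1-(1-r_j)/\kappa=(D+r_j)/\kappa$. Therefore
$$H_{j+1}-H_j\le(r_j-r_{j+1})\frac{D\kappa}{D+r_j}\Bigl(\delta+\frac{r_{j+1}}{D+r_{j+1}}\Bigr).\tag{6}$$

If $D=0$, then $H_j=1$ and the first claim follows from (5). Otherwise, define
$$\varphi(r)=\frac{D\kappa}{D+r}\Bigl(\delta+\frac r{D+r}\Bigr),\qquad \bar H(r)=\kappa+\int_r^1\varphi.$$
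The right side of (6) is at most $\int_{r_{j+1}}^{r_j}\varphi$, so $H_j\le\bar H(r)$ for $r\le r_j$. Since $1/\bar H$ is increasing, (5) and Jensen's inequality give
$$1-P_{k'}\ge q\int_{r_{k'}}^1\frac{dr}{\bar H(r)}\ge q(1-r_{k'})\int_0^1\frac{dr}{\bar H(r)}\ge\frac{q(1-r_{k'})}{\kappa+\int_0^1r\varphi(r)\,dr}.$$

It remains to bound $\int_0^1r\varphi$. Its first term is at most $\delta D$, because $\kappa r\le D+r$. For the second, put $x=2D+1>1$ and use $\ln\frac{x+1}{x-1}\ge\frac2x+\frac2{3x^3}$:
$$\int_0^1\frac{D\kappa r^2}{(D+r)^2}\,dr=D\Bigl(x-\frac{x^2-1}2\ln\frac{x+1}{x-1}\Bigr)\le D\,\frac{2x^2+1}{3x^3}\le\frac{2D}{3x-1}=\frac D{3D+1}.$$
The last inequality is equivalent to $(2x-1)(x-1)\ge0$.

Now let $q=1$. If $\kappa\rho\ge1$, then $1-P_1=\rho/\kappa\ge\kappa^{-2}$, which suffices. Suppose $\kappa\rho<1$. By (6), $H_{j+1}-H_j\le\rho D(\delta+1)=\delta D\le\delta DH_j$. Thus
$$\frac{r_j}{H_j}\ge\frac1\kappa\Bigl(\frac{1-\rho}{1+\delta D}\Bigr)^j\ge\frac{(1-\kappa\rho)^j}\kappa.$$
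Summing (5) gives $1-P_{k'}\ge\kappa^{-2}(1-(1-\kappa\rho)^{k'})$, which implies the second claim. ∎

## B Proofs for generalized sparsity constraints

### B.1 Decompositions and edges

Let $\mathcal P$ be the convex hull of $\{\mathbf 1_W:W\in\mathcal I\}$.

**Lemma B.1.** Let $\mathcal I$ be replacement sparse and $W,B\in\mathcal I$.

(a) The vector $\mathbf 1_B-\mathbf 1_W$ is a sum of at most $2sT$ nonzero vectors $\mathbf 1_{W^i}-\mathbf 1_W$, where $W^i\in\mathcal F(W)$ and $W\cap B\subseteq W^i\subseteq W\cup B$.

(b) If $\mathbf 1_W$ and $\mathbf 1_B$ are adjacent vertices of $\mathcal P$, then $B\in\mathcal F(W)$.

*Proof.* (a) Take the replacements of Definition 3.1. By down-closedness, we may discard additions until the added sets partition $B\setminus W$. For each $e\in W\setminus B$ that is never removed, append the replacement $W\setminus\{e\}$. Finally, discard replacements equal to $W$. The sets $W^i\triangle W$ now partition $W\triangle B$, which has at most $2sT$ elements.

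(b) Choose a linear function whose maximizers over $\mathcal P$ form exactly this edge. It is nonpositive on each summand in (a) and zero on their sum. So every $\mathbf 1_{W^i}$ lies on the edge. As $W^i\ne W$, we get $W^i=B$. ∎

### B.2 Proof of Proposition 3.4

Monotonicity is clear. Fix $Y$ and distinct atoms $a,b\notin Y$. Let $c_0(W)$, $c_a(W)$ and $c_b(W)$ be the weights of $W$ inside $Z\cup E_Y$, $E_a\setminus Z$ and $E_b\setminus Z$, respectively. For $\alpha,\beta\in[0,1]$, put
$$J(\alpha,\beta)=\max_{W\in\mathcal I}\ c_0(W)+\alpha c_a(W)+\beta c_b(W).$$
By down-closedness, the values at the four corners are those of $h_c$ at $Y$, $Y\cup\{a\}$, $Y\cup\{b\}$ and $Y\cup\{a,b\}$. It therefore suffices to show
$$J(1,1)-J(1,0)\le J(0,1)-J(0,0).\tag{7}$$

Fix $\beta$, and start with a set $W$ that is optimal at $(0,\beta)$. Let $\alpha\le1$ be the largest value for which $W$ is optimal at $(\alpha,\beta)$. Suppose $\alpha<1$. Since $\mathcal I$ is finite, some set is optimal both at $\alpha$ and slightly to its right, and this set has a larger value of $c_a$. So $\mathbf 1_W$ does not maximize $c_a$ on the optimal face of $\mathcal P$ at $(\alpha,\beta)$. It therefore has a neighbor $\mathbf 1_{W'}$ in that face with $c_a(W')>c_a(W)$.

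As $c\ge0$, the set $W'\setminus W$ meets $E_a$. By Lemma B.1(b), it lies entirely in $E_a$. Hence $c_b(W')\le c_b(W)$. Replace $W$ by $W'$ and repeat. The process terminates because $c_a$ strictly increases. It ends at a set that is optimal at $(1,\beta)$, and $c_b$ has never increased.

The functions $J(0,\cdot)$ and $J(1,\cdot)$ are piecewise linear. Away from breakpoints, their derivatives equal $c_b$ of any optimal set. Thus $\partial_\beta J(1,\beta)\le\partial_\beta J(0,\beta)$ for all but finitely many $\beta$, and integration gives (7). ∎

### B.3 Matroids

**Lemma B.2.** Let $Z,Z'$ be independent sets of a matroid. One can give some elements $e\in Z'\setminus Z$ distinct *partners* $\pi(e)\in Z\setminus Z'$ so that $Z-\pi(e)+e$ is independent when $e$ has a partner, and $Z+e$ is independent otherwise.

*Proof.* Extend $Z,Z'$ to bases $B,B'$ of the restriction to $Z\cup Z'$. Brualdi's theorem [17] gives a bijection $\pi:B'\setminus B\to B\setminus B'$ such that every $B-\pi(e)+e$ is a base. Note that $B\setminus B'\subseteq Z\setminus Z'$. Use $\pi$ on $Z'\setminus B$, and give the other elements no partner. ∎

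In particular, for a matroid on $E$, the pair $(Z,Z')$ is $p$-replaceable whenever $p\ge|Z'|$.

### B.4 Proof of Proposition 3.3

Write $k=\ell^2$, and take orthonormal atoms $a_1,\dots,a_k,b_1,\dots,b_\ell$. For $t\in[k]$ and $i\in[\ell]$, take the data points $y_t=\sqrt{2/\ell}\sum_{i'}b_{i'}$ and $y_{(t,i)}=a_t$.

A feasible set contains at most one element of each pair $\{(t,b_i),((t,i),a_t)\}$, and no other elements. The function $f$ is additive, and the two elements of a pair have weights $2/\ell$ and $1$. Thus $\mathrm{OPT}=k\ell$. With orthonormal atoms, both algorithms select a replacement of maximum true gain.

An unused atom $b_i$ gains $2\ell$, while an atom $a_t$ gains at most $\ell$. So the first $\ell$ steps insert all the elements $(t,b_i)$. From then on every pair stays occupied, since a best replacement never drops an element without inserting the other element of its pair.

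Every later insertion with $a_t$ thus requires a removal from row $t$, and only one such removal is allowed per step. No atom $b_i$ gives a further gain. Each later step therefore gains at most $1$, and the total is at most $2\ell^2+k=3k$. ∎

## C Proofs for Ridge Replacement and Ridge Merge

Consider step $j$ of Algorithm 1, starting from $Z$. We omit the index $j$ and write $\lambda^+=\lambda_{j+1}$. The optimality of $z$ gives $g_Z=\eta z$. Put
$$F=\psi(z)-\tfrac\lambda2\|z\|^2.$$

### C.1 The gain of one step

**Lemma C.1.** We have
$$F+\rho\bigl(c(Z^*)-c(Z)\bigr)\ge(1-\rho\theta)\,\Phi_{\lambda^+}(Z)+\rho\theta\,\mathrm{OPT}.$$

*Proof.* Let $\beta=\psi(z)-\langle g,z\rangle=\psi(z)-\eta\|z\|^2$. By (2), $\psi(w)\le\beta+\langle g,w\rangle$ for all sparse $w$. Completing the square gives
$$\Phi_{\lambda^+}(Z)\le\beta+\frac{\eta^2}{2\lambda^+}\|z\|^2,\qquad \mathrm{OPT}\le\beta+\tfrac12\|g_{Z^*}\|^2.$$
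By the definition of $\lambda^+$, the right side of the claim is at most
$$\beta+\tfrac{(1-\rho)\eta}2\|z\|^2+\tfrac{\rho\theta}2\|g_{Z^*}\|^2.$$

Since $\omega=2\eta-\lambda+D$ and $(1-\rho)(\eta-\lambda)=\rho D$, we have $2\eta-\lambda-\rho\omega=(1-\rho)\eta$. So the left side equals
$$\beta+\tfrac{(1-\rho)\eta}2\|z\|^2+\rho\,c(Z^*).$$

It remains to check that $c_e\ge\frac\theta2g_e^2$ for all $e$. Outside $Z$, this is an equality. On $Z$, it follows from $\theta\eta^2\le\eta\le\omega$, which holds because $\eta\le\Lambda\le1/\theta$. ∎

**Corollary C.2.** Suppose that each step produces a set $Z'$ with
$$\Phi_\lambda(Z')\ge F+\rho\bigl(c(Z^*)-c(Z)\bigr).\tag{8}$$
Then the output has value at least $(1-P_{k'})\mathrm{OPT}$.

*Proof.* By Lemma C.1,
$$\mathrm{OPT}-\Phi_{\lambda_j}(Z')\le(1-\rho\theta_j)\bigl(\mathrm{OPT}-\Phi_{\lambda_{j+1}}(Z)\bigr).$$
Chain these inequalities, and use $\Phi_{\lambda_{k'}}(\varnothing)=0$ and $\Phi_{\lambda_0}=f$. ∎

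Both proofs below use the following estimate. Let $A\subseteq E\setminus Z$ and $R_0\subseteq Z$ each have at most one element per row. Suppose that $w=z-z_{R_0}+\theta g_A$ is sparse. Then (3) and $g_Z=\eta z$ give
$$\psi(w)-\tfrac\lambda2\|w\|^2\ge F+\bigl(\theta-\tfrac\Lambda2\theta^2\bigr)\|g_A\|^2-\tfrac\omega2\|z_{R_0}\|^2.\tag{9}$$

### C.2 Proof of Theorem 4.2

For $W\in\mathcal F(Z)$, apply (9) with $A=W\setminus Z$ and $R_0=Z\setminus W$. As $\theta=1/\Lambda$, it yields
$$\Phi_\lambda(W)\ge F+c(W)-c(Z).\tag{10}$$
Since $c\ge0$, the gains in $c$ of the $p$ replacements in Definition 3.1 sum to at least $c(Z^*)-c(Z)$. So the best replacement satisfies (8) with $\rho=1/p$. Corollary C.2 and Lemma A.1, with $\delta=1/(p-1)$, finish the proof. ∎

### C.3 Proof of Theorem 4.1

The set $B$ of Algorithm 2 lies in $Z\cup E_a$ for some atom $a$, and the new solution lies in $Z\cup B$. So each step introduces at most one atom.

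**The gain of $B$.** We claim that
$$c(B)-c(Z)\ge\rho\bigl(c(Z^*)-c(Z)\bigr).\tag{11}$$
Let $X^*$ be the set of atoms used by $Z^*$. Since $h_c(\varnothing)=c(Z)$, Proposition 3.4 gives
$$c(Z^*)-c(Z)\le h_c(X^*)-h_c(\varnothing)\le k\max_a\bigl(h_c(\{a\})-c(Z)\bigr).$$
By Lemma B.1(a), each iteration of line 1 closes at least a $1/(2sT)$ fraction of the gap $h_c(\{a\})-c(W)$. The search for $a$ therefore gains at least $(1-\frac1{3k})(h_c(\{a\})-c(Z))$. Finally,
$$\rho\le\frac1k-\frac1{2k^2}+\frac1{6k^3}\le\frac1k\Bigl(1-\frac1{3k}\Bigr),$$
which proves (11).

**The rounding.** The vector $w$ of line 2 is sparse. Indeed, in a row that meets $Z\setminus B$, one entry of $z$ is deleted and at most one is added. In any other row, the support of $w$ lies in $B$. Hence every vector $\xi\circ v$ is sparse.

By (2), for all $\xi,\xi'$,
$$G(\xi')\le G(\xi)+\langle\nabla G(\xi),\xi'-\xi\rangle+\tfrac D2\|(\xi'-\xi)\circ v\|^2.\tag{12}$$
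By (3), if $\xi$ and $\xi'$ differ in at most two entries per row, then
$$G(\xi')\ge G(\xi)+\langle\nabla G(\xi),\xi'-\xi\rangle.\tag{13}$$

Let $W_0=Z,W_1,\dots,W_L$ be the sets of line 3, and let $S=Z\triangle B$. Note that $W_\ell\triangle B\subseteq S$. With $\mu_0=1/2$, define
$$\xi_\ell=\mu_\ell\mathbf 1_{W_\ell}+(1-\mu_\ell)\mathbf 1_B,\qquad \zeta_\ell=\mu_\ell\mathbf 1_{W_{\ell-1}}+(1-\mu_\ell)\mathbf 1_B.$$
Put $\Delta=\langle\nabla G(\zeta_\ell),\mathbf 1_{W_\ell}-\mathbf 1_{W_{\ell-1}}\rangle$. Keeping $W_{\ell-1}$ is allowed, so $\Delta\ge0$. Lemma B.1(a) and $L\ge2sT$ then give
$$\langle\nabla G(\zeta_\ell),\mathbf 1_B-\mathbf 1_{W_{\ell-1}}\rangle\le L\Delta.$$
We have $\xi_{\ell-1}-\zeta_\ell=\frac1{2L}(\mathbf 1_B-\mathbf 1_{W_{\ell-1}})$ and $v_S=2w_S$. Hence (12) and (13) imply
$$G(\xi_{\ell-1})\le G(\zeta_\ell)+\frac\Delta2+\frac D{2L^2}\|w_S\|^2,\qquad G(\xi_\ell)\ge G(\zeta_\ell)+\mu_\ell\Delta.$$
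As $\mu_\ell\ge1/2$, summing over $\ell$ shows that $G(\xi_L)\ge G(\xi_0)-\frac D{2L}\|w_S\|^2$.

Since $\xi_0\circ v=w$ and $\xi_L=\mathbf 1_{W_L}$, the two end values are
$$G(\xi_0)=\psi(w)-\tfrac\lambda2\|w\|^2-\tfrac\Lambda2\|w_S\|^2,\qquad G(\xi_L)=\psi(v_{W_L})-\tfrac\lambda2\|v_{W_L}\|^2\le\Phi_\lambda(W_L).$$
Therefore
$$\Phi_\lambda(W_L)\ge\psi(w)-\tfrac\lambda2\|w\|^2-\tfrac12\bigl(\Lambda+\tfrac DL\bigr)\|w_S\|^2.\tag{14}$$

**Combining the bounds.** Let $A=B\setminus Z$ and $R=Z\setminus B$. Then $\|w_S\|^2=\theta^2\|g_A\|^2+\|z_{R\setminus R_0}\|^2$.

The choice of $q$ ensures $(2\Lambda+D/L)\theta\le1$. Also $\delta=e^{1/k}-1\ge1/L$, so $\Lambda+D/L\le\omega$. Substituting (9) into (14), we obtain
$$\Phi_\lambda(W_L)\ge F+\tfrac\theta2\|g_A\|^2-\tfrac\omega2\|z_R\|^2=F+c(B)-c(Z).$$
Together with (11), this gives (8). The theorem follows from Corollary C.2 and Lemma A.1, because $r_{k'}=e^{-k'/k}$, $\delta\le1/(k-1)$ and $q\ge1/2-\varepsilon$. ∎

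### C.4 Proof of Theorem 4.3

Let $K=\lceil240\ln k\rceil$ and $p=k+K$. The family $\mathcal I$ is a matroid. If $s'\le p$, then Lemma B.2 and Theorem 4.2 give the ratio $(1-e^{-k/p})/\kappa_k$, which suffices. Assume $s'>p$, and put $b=\lceil s'/K\rceil\le2s'/K$.

**Lemma C.3.** Let $Z\in\mathcal I$ use at most $k$ atoms, and suppose $|Z|\le s'-b$. There are $W^1,\dots,W^p\in\mathcal F(Z)$ whose added sets partition $Z^*\setminus Z$, whose removed sets partition $Z\setminus Z^*$, and whose size changes $\Delta_i=|W^i|-|Z|$ satisfy $|\Delta_i|\le b$.

*Proof.* Cut the columns of $Z^*\setminus Z$ into pieces of size at most $b$. This takes at most $k+s'/b\le p$ pieces, and we pad the list with empty ones. Apply Lemma B.2 to each $\mathcal I_t$. Replacement $i$ adds piece $i$ and removes its partners.

Suppose that row $t$ has $n_t\le k$ elements of $Z\setminus Z^*$, of which $m_t$ are partners. The other $n_t-m_t$ must be assigned to distinct replacements among the $p-m_t$ that remove nothing from this row. Spread them uniformly and fractionally. Each replacement then receives a load of at most
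$$\sum_t\frac{n_t-m_t}{p-m_t}\le\sum_t\frac{n_t}p\le b.$$
By the integrality of flows, there is an integral assignment with loads at most $b$. Thus $|\Delta_i|\le b$, and in particular $|W^i|\le s'$. ∎

**The algorithm.** Let $W_0\in\mathcal F(\varnothing)$ maximize $\|\nabla\psi(0)_W\|^2/(2\kappa)$, and call the maximum $\Gamma$. By (3), $f(W_0)\ge\Gamma$. By (2), $\mathrm{OPT}\le\frac12\|\nabla\psi(0)_{Z^*}\|^2\le\kappa k\Gamma$.

Take $\rho=1/p$, $q=1$ and $\nu=1/(12b)$, and define the penalty
$$\Pi_j(W)=2k\Gamma\exp\bigl(-\nu r_j(s'-|W|)+2\nu^2bs'j/p\bigr).$$
Run $k$ steps of Ridge Replacement, but in step $j$ maximize $c(W)-\Pi_j(W)/P_j$ over $\mathcal F(Z)$. Stop early if $|Z|>s'-b$. Return the better of $Z$ and $W_0$.

The selection takes polynomial time. The penalty depends only on $|W|$, and for a fixed atom each row changes its size by $-1$, $0$ or $1$. Dynamic programming over the rows finds the best replacement of each size.

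**Analysis.** In Lemma C.3, we have $\sum_i\Delta_i\le s'-|Z|$ and $\sum_i\Delta_i^2\le2bs'$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\frac1p\sum_i\Pi_j(W^i)\le\Pi_j(Z)\exp\Bigl(\frac{\nu r_j(s'-|Z|)+2\nu^2bs'}p\Bigr)=\Pi_{j+1}(Z).$$
Compare the selected set $Z'$ with the average of the $W^i$. By (10) and Lemma C.1,
$$P_j\bigl(\Phi_{\lambda_j}(Z')-\mathrm{OPT}\bigr)-\Pi_j(Z')\ge P_{j+1}\bigl(\Phi_{\lambda_{j+1}}(Z)-\mathrm{OPT}\bigr)-\Pi_{j+1}(Z).$$
Since $r_k\ge1/e$ and $1/e-1/6>1/5$,
$$\Pi_k(\varnothing)\le2k\Gamma e^{-s'/(60b)}\le2k\Gamma e^{-K/120}\le2\Gamma/k.$$
So the solution $Z$ after step $j$ satisfies
$$f(Z)\ge P_j\Phi_{\lambda_j}(Z)\ge(P_j-P_k)\mathrm{OPT}+\Pi_j(Z)-2\Gamma/k.$$

If the algorithm stops early, then $\Pi_j(Z)\ge2k\Gamma e^{-1/12}$, and so $f(Z)\ge k\Gamma\ge\mathrm{OPT}/\kappa$.

Otherwise $j=0$, and $f(Z)+\frac2kf(W_0)\ge(1-P_k)\mathrm{OPT}$. By Lemma A.1, the ratio is at least
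$$\frac k{k+2}\cdot\frac{1-e^{-k/p}}{\kappa_k}\ge\frac k{k+2}\cdot\frac k{k+K}\cdot\frac{1-1/e}{\kappa_k}.\qquad∎$$

## D Proof of Theorem 5.1

We use the following extension of Feige's theorem [18].

**Fact** ([19, Proposition 3.2]). Fix $C>1$ and $0<\sigma<1/e$. Given an integer $k_0$ and a family $\mathcal S$ of subsets of $[T]$, each of size $T/k_0$, it is NP-hard to distinguish these cases:

- **Yes:** some $k_0$ sets cover $[T]$, and hence partition it.
- **No:** for every $\beta\le C$, any $\beta k_0$ sets cover at most $(1-e^{-\beta}+\sigma)T$ elements.

We take $C=\ln(1/\sigma)$. The bound of the No case then holds for every $\beta$.

Suppose that an algorithm achieves the ratio $\alpha=(1-e^{-\tau})/\kappa+\varepsilon$. Decreasing $\varepsilon$, we may assume $\alpha\le1$. Put $\sigma=\varepsilon/(10\kappa^2)$ and $N=\lceil\max\{4,\tau\}/\sigma^3\rceil$. Let $s$ be the encoding length of the coverage instance, which we may assume to be large.

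**The constraint.** Set $V=[s]\times\mathcal S\times[N]$ and $k=sk_0$. Call the first coordinate of an atom its *layer*. Row $t$ may use at most one atom from each layer, and only atoms $(j,S,i)$ with $t\in S$. This is a partition matroid.

For a dictionary $X$, let $\chi(X)$ be the fraction of pairs $(j,t)\in[s]\times[T]$ for which $X$ contains an atom $(j,S,i)$ with $t\in S$. In the No case, the concavity of $1-e^{-\beta}$ gives
$$\chi(X)\le1-e^{-\tau}+\sigma\quad\text{whenever }|X|\le\tau k.\tag{15}$$

**The utilities.** For a closed convex set $Q\subseteq\mathbb R^V$ containing $0$, define
$$u^Q(w)=\frac1{\sqrt s}\sum_aw_a-\frac\kappa2\|w\|^2+\frac{\kappa-1}2\operatorname{dist}(w,Q)^2.$$
The function $\frac12\operatorname{dist}(\cdot,Q)^2$ is convex and $1$-smooth, with gradient $w-\operatorname{proj}_Q(w)$. So $u^Q$ is $1$-strongly concave and $\kappa$-smooth. Since $\operatorname{dist}(w,Q)\le\|w\|$, we have $u^Q(w)\le1/2$ whenever $\|w\|_0\le s$.

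In the *null instance*, every row has the utility $u^{Q_0}$, where $Q_0$ is the unit ball. On a support of size $xs$ with $x\le1$, its maximum is $x/(2\kappa)$, attained at a vector of norm $\sqrt x/\kappa\le1$. Thus a dictionary $X$ has null value $T\chi(X)/(2\kappa)$.

The reduction runs the algorithm on the null instance, whose oracles can be evaluated to any polynomial number of bits in polynomial time. It accepts if the output $X$ satisfies $\chi(X)>1-e^{-\tau}+\sigma$. By (15), it never accepts a No instance.

**A planted instance.** Consider a Yes instance, and let $S(t)$ be the set of the partition that contains $t$. Choose $i_1,\dots,i_s\in[N]$ independently and uniformly. Define
$$Z_t^\circ=\{(j,S(t),i_j):j\in[s]\},\qquad v_t=\mathbf 1_{Z_t^\circ}/\sqrt s,\qquad Q_t=Q_0\cap\{w:\langle v_t,w\rangle\le\sigma\}.$$
In the *planted instance*, row $t$ has the utility $u^{Q_t}$. The supports $Z_t^\circ$ use $k$ atoms in total. Since $\operatorname{dist}(v_t,Q_t)\ge1-\sigma$, we have $u^{Q_t}(v_t)\ge1/2-\kappa\sigma$. So the planted optimum is at least $(1-2\kappa\sigma)T/2$.

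**Indistinguishability.** Fix a query $(t,w)$, and let $\bar w=\operatorname{proj}_{Q_0}(w)$. If $\langle v_t,\bar w\rangle\le\sigma$, then $\bar w$ is also the projection of $w$ onto $Q_t$. Both instances then return the same value and gradient.

The quantity $\langle v_t,\bar w\rangle$ is a sum of $s$ independent terms. By Cauchy–Schwarz, its mean is at most $N^{-1/2}\le\sigma/2$. The squared lengths of the ranges of its terms sum to at most $4/s$. By Hoeffding's inequality, it exceeds $\sigma$ with probability at most $e^{-\sigma^2s/8}$.

The null run makes polynomially many queries in $s$, all independent of the $i_j$. For large $s$, a union bound shows that the planted run with the same coins returns the same dictionary $X$ with probability at least $1-\sigma$.

**The planted value of $X$.** Call row $t$ *bad* if $|X\cap Z_t^\circ|>\sigma^2s$. The null output $X$ is independent of the $i_j$, so
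$$\mathbb E\sum_t|X\cap Z_t^\circ|\le\tau k\cdot\frac1N\cdot\frac T{k_0}=\frac{\tau sT}N.$$
The expected number of bad rows is therefore at most $\tau T/(N\sigma^2)\le\sigma T$.

In any other row, every $w$ supported on $X$ satisfies $\langle v_t,\bar w\rangle\le\sigma$. So the planted and null values of that row coincide. Every row contributes at most $1/2$. The guarantee of the algorithm on the planted instance thus implies
$$\alpha(1-2\kappa\sigma)\frac T2\le\Bigl(\frac{\mathbb E\chi(X)}\kappa+2\sigma\Bigr)\frac T2.$$
It follows that
$$\mathbb E\chi(X)\ge1-e^{-\tau}+\varepsilon-4\kappa^2\sigma\ge1-e^{-\tau}+\sigma+\varepsilon/2.$$
Since $\chi\le1$, the reduction accepts with probability at least $\varepsilon/2$. Repeating it a constant number of times shows that $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
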